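# RECTANGULAR STATISTICALLY EQUIVALENT BLOCKS WITHOUT SUCCESSIVE CUTS: A CONSTRUCTION, A CONVERSE, AND AN APPLICATION TO BIVARIATE SPLINE DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Order statistics cut the line into intervals whose probabilities have a known joint law. This report gives the corresponding construction for partitions of the $d$ dimensional cube into boxes with sides parallel to the axes. For $n$ observations it has three steps.

(a) Choose as a layout any partition into $\ell$ boxes whose inner faces occupy $\ell-1$ hyperplanes, the largest number possible. It need not be obtainable by successive cuts.

(b) Choose positive integers with $k_1+\dots+k_\ell=n+1$.

(c) Move the hyperplanes until box $j$ has $k_j-1$ observations in its interior and the remaining $\ell-1$ observations link all the boxes together.

We prove that (c) has exactly one solution when no two observations share a coordinate. For a sample from any distribution with continuous marginals, the probabilities of the boxes are then exactly Dirichlet$(k_1,\dots,k_\ell)$.

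Conversely, consider a nonrandomized rule which ignores the order of the observations and produces boxes with distribution-free probabilities. At almost every sample it solves (c) for some layout, which may depend on the sample. In every dimension, the possible layouts are exactly those built from two dimensional ones.

In the plane the construction gives rules which commute with a quarter turn, so that neither coordinate is cut first. No rank invariant rule of this kind commutes with interchange of the two coordinates. Finally, a spline density estimate on such blocks attains the usual optimal integrated and uniform rates, for densities on the square which lie in $H^s$ ($s\ge2$ an integer) and are bounded away from zero.

## Introduction

The report has five sections and an appendix. Section one determines the partitions which can serve as layouts. Section two shows that each layout can be fitted to a sample without ties in exactly one way, and derives the Dirichlet law. Section three proves the converse. Section four asks how far the coordinates can be treated alike, and section five bounds the error of a spline density estimate. The main results are Theorems 2.1, 2.2 and 3.1.

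The problem comes from the last section of Kuhn [1], who looks for a bivariate substitute for knots at order statistics. He considers cutting the square into vertical strips and then cutting each strip. This is easy to analyze, but he objects that it depends on which coordinate comes first.

The exact law on the line is due to Wilks [2], and Robbins [3] showed that only order statistics give distribution-free limits. The multivariate blocks of Wald [4], Tukey [5] and Fraser [6], [7] are all made by successive cuts. Gessaman [8] used such blocks for density estimation. Recently Xu [9] proved a Dirichlet law for the cells of an optimal assignment; see also Ndiaye [10] and the related bijection of Loho and Smith [11]. Those cells are in general neither boxes nor invariant under monotone changes of the coordinates. The passage from counting to moments in our Theorem 2.2 is the same as in [9].

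The closest geometric work concerns floorplans. Ackerman, Barequet and Pinter [12] conjectured that every floorplan with $n$ walls can be drawn through any $n$ points in general position. Felsner [13] proved this by extending a theorem on prescribed areas [14] to prescribed masses. The first assertion of Prop. 2.1 is essentially his extension, and the existence half of Theorem 2.1 in the plane is close to his result. Such drawings are not unique in general. The linking condition in (c) makes them unique, and uniqueness is what gives the exact law.

Our sign argument is Kasteleyn's [15], which was applied to segments and tiles by Kenyon and Sheffield [16]. Floorplans in higher dimensions are enumerated in [17]. The form of Theorem 1.1 was suggested by Gallai's decomposition theorem [18].

## Partitions into Boxes

Throughout, $d\ge2$. A *box* is a product of closed intervals of positive length. A *partition* of a box $Q$ is a family of $\ell$ boxes, called *blocks*, with disjoint interiors and union $Q$. A face of a block always has dimension $d-1$, and it is *inner* if it does not lie in the boundary of $Q$.

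A *wall* is the union of all the inner faces in one hyperplane $x_a=t$, when there are any, and $a$ is its axis. A wall is the union of the lower faces in it, and also the union of the upper faces in it. We call a partition *free* if it has $\ell-1$ walls.

**Lemma 1.1** A partition has at most $\ell-1$ walls. The restriction of a free partition to a smaller box is free.

**Proof** Let $W$ be a wall with axis $a$, and let $v$ be its lexicographically first point. Then $v$ is the lower corner of a block $R(W)$ with a face in $W$. This is not the block at the lower corner of $Q$. Since $v$ is also the first point of an upper face in $W$, another block has lower corner $v-te_a$ with $t>0$.

Suppose that a different wall $W'$ has the same first point. Its axis is some $b\ne a$. The block with lower corner $v-te_a$ then has a face in $W'$, and $v-te_a$ precedes $v$. This is impossible. Hence $W\mapsto R(W)$ is one to one, which proves the bound.

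Now restrict a free partition to $x_1\le t$. A wall disappears only if its first point has $v_1\ge t$, and then $R(W)$ disappears too. We lose no more walls than blocks, so the restriction is free. Repeat this after permuting and reflecting the axes. QED

Taking a thin slab shows that a cross section of a free partition, away from the walls parallel to it, is free. Also, two walls of a free plane partition cannot cross, since a small square about the crossing would have four blocks and two walls.

**Lemma 1.2** Let the box $U$ be a union of blocks of a free partition. Merging these blocks gives a free partition, and every wall which meets the interior of $U$ lies in $U$.

**Proof** Let $U$ contain $q$ blocks. Each of the $\ell-1$ hyperplanes carries a wall of the merged partition or a wall of the restriction to $U$. These have at most $\ell-q$ and $q-1$ walls. So both bounds are attained and no hyperplane is of both kinds. QED

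The hyperplanes of the walls cut $Q$ into a grid of *cells*.

**Lemma 1.3** Let some pairs of adjacent cells of a grid be called joined. Suppose that whenever one cell of a $2\times2$ square is joined to both its neighbors in the square, both are joined to the fourth cell. Then each connected class is a box in which all adjacent cells are joined.

**Proof** In a given class take a maximal box in which all adjacent cells are joined. If one of its cells were joined to a cell outside, the hypothesis would spread this along the whole face, and the box could be enlarged by one layer. QED

**Lemma 1.4** Every wall of a free partition is a box of dimension $d-1$.

**Proof** In the grid on the hyperplane of a wall $W$, join adjacent cells when both lie in $W$. Suppose that exactly three cells of a square lie in $W$. Restrict the partition to the $2\times2\times2$ array of cells on the two sides of this square. There are at most three walls. But one block passes through the fourth position, and the three remaining cells on each side require at least two blocks. Five blocks contradict Lemma 1.1.

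By Lemma 1.3 the classes in $W$ are boxes. Each face in $W$ lies in one class. If there were two classes, we could shift one slightly along the axis of $W$ and obtain $\ell$ blocks with $\ell$ walls. QED

We say that a wall or box *spans* axis $b$ if its projection on that axis is the whole side of $Q$.

**Lemma 1.5** If a wall of a free partition spans axis $b$, the blocks can be grouped into at least two boxes, each spanning $b$.

**Proof** Join adjacent cells unless a wall spanning $b$ separates them. It suffices to check the hypothesis of Lemma 1.3.

Let $A$ be joined to $B$ and $C$, let $D$ be the fourth cell, and suppose that a wall $W$ spanning $b$ separates $B$ from $D$. The hyperplane of $W$ passes between $A$ and $C$, but $W$ does not. Thus $A$ and $C$ lie in one block, while $B$ and $D$ lie in different blocks.

Since $W$ is a box spanning $b$, neither direction of the square is $b$, and the same two statements hold for every translate of the square along $b$. In each translate $A$ and $B$ lie in different blocks, because a box containing $A$, $B$ and $C$ contains $D$. So a wall spanning $b$ separates $A$ from $B$, a contradiction. QED

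**Lemma 1.6** If $d\ge3$ and $\ell\ge2$, some wall of a free partition spans some axis.

**Proof** Take a counterexample with $\ell$ least. Choose an axis $a$ which has a wall, and let $F$ be the wall $x_a=t$ with $t$ least. The restriction to $x_a\ge t$ has fewer blocks. It has at least two, since $F$ is not a whole cross section. So one of its walls spans an axis of the smaller box, and this axis can only be $a$. By Lemma 1.5 the restriction is grouped into at least two cylinders in direction $a$.

In the cross section just above $x_a=t$, both $F$ and the bases of these cylinders are boxes which are unions of blocks. Since $F$ spans no axis, the section has a corner none of whose coordinates lies in the corresponding side of $F$. Let $U$ be the base containing this corner.

Suppose that the interiors of $U$ and $F$ meet. For each of the $d-1$ axes of the section, the face of $F$ nearer to the corner then meets the interior of $U$. By Lemma 1.2 that face lies in $U$. As $d-1\ge2$, it follows that $F\subset U$.

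In either case, some base does not overlap $F$. The lowest blocks over this base have no face at $x_a=t$, so they extend to the bottom of $Q$. The full cylinder over this base is therefore a union of blocks. One of its inner faces lies in a wall spanning $a$, a contradiction. QED

A *plane step* subdivides one block. It takes a free partition, into at least two rectangles, of the projection of that block on two axes, and leaves the other sides unchanged.

**Theorem 1.1** A partition is free if and only if it is obtained from $Q$ by plane steps, no hyperplane being used in two steps.

**Proof** Each step adds as many walls as blocks, unless it reuses a hyperplane. So it suffices to show that a free partition is obtainable by plane steps. This is trivial for $d=2$ or $\ell=1$.

Otherwise Lemmas 1.5 and 1.6 group the blocks into at least two parallel cylinders. By Lemma 1.2 their bases form a free partition in dimension $d-1$. Each cylinder carries a free partition with fewer than $\ell$ blocks. Use induction on $d$ and $\ell$. QED

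## Fitting a Layout to the Observations

Let $I=[0,1]^d$, and take a free partition of $I$ with numbered blocks $R_1,\dots,R_\ell$. Its *layout* records, for each face of each block, which wall or face of $I$ contains it. A *drawing* of the layout assigns a new coordinate $\theta_W$ to each wall so that all sides of all blocks remain positive. The drawings form an open convex set $\Theta\subset\mathbb R^{\ell-1}$.

**Lemma 2.1** The blocks of every drawing form a partition of $I$.

**Proof** To each wall or face of $I$, lying in $x_a=t$, attach the function $y=1\{x_a>t\}$. Almost everywhere the original partition satisfies

$$\sum_j\prod_{a=1}^d\big(y_{\mathrm{lower}(j,a)}-y_{\mathrm{upper}(j,a)}\big)=\prod_{a=1}^d\big(y_{\mathrm{lower}(I,a)}-y_{\mathrm{upper}(I,a)}\big).$$

The functions belonging to one axis are linearly independent. Hence so are the products with one factor from each axis, and the equation is an identity in the symbols $y$. For any drawing it says that the indicators of the blocks add up to that of $I$. QED

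A sample of $n$ points is in *general position* if it lies in the interior of $I$ and no two points share a coordinate. Let $k=(k_1,\dots,k_\ell)$ be positive integers with sum $n+1$. A partition *fits* the sample with counts $k$ if the following hold.

(i) The interior of $R_j$ contains exactly $k_j-1$ observations. The other $\ell-1$ observations are called *knots*.

(ii) Any two blocks are linked by a chain of blocks in which consecutive members contain a common knot.

No wall contains two knots. By Lemma 1.1, a fitting partition is therefore free and has one knot on each wall. A knot cannot lie in the hyperplane of a second wall, since it would share a coordinate with the knot of that wall. So each knot lies in exactly two blocks, and (ii) says that the knots are the edges of a spanning tree on the blocks.

In the next two results $d=2$, and $R_1$ is the block at the origin. Call a matrix with rows $j=2,\dots,\ell$ and one column for each wall *admissible* if its entry $(j,W)$ is

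- nonnegative when $W$ contains the top or right side of $R_j$,
- nonpositive when $W$ contains the bottom or left side of $R_j$,
- zero otherwise.

**Lemma 2.2** All nonzero terms in the determinants of admissible matrices have the same sign. If all the permitted entries are nonzero, the determinant is nonzero.

**Proof** Join the center of each block to the midpoints of its inner sides. Shorten each wall slightly at both ends and contract it to a point. This gives a plane bipartite graph of blocks and walls. Give each edge the sign prescribed above.

The bounded faces correspond to the points where one wall ends on another. Such a face has four edges, joining the two walls to the two blocks with a corner there. These blocks are on opposite sides of the wall which ends and on the same side of the other. So the product of the four signs is $-1$.

Terms of the determinant correspond to perfect matchings of the graph without $R_1$. Two matchings differ by disjoint cycles. Let such a cycle have length $2q$ and enclose $v$ vertices, $e$ edges and $f$ faces. The vertex $R_1$ is on the outer face, so the enclosed vertices are matched with each other and $v$ is even.

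From $v-e+f=1$ and $4f=2e+2q$ we get $f=v+q-1$. The product of the signs along the cycle is thus $(-1)^f=(-1)^{q-1}$. This cancels the sign of a cyclic permutation of $q$ columns, proving the first assertion. For the second, $W\mapsto R(W)$ of Lemma 1.1 is a perfect matching. QED

Let $p$ be a positive continuous density on $I$, and put $\Phi_j(\theta)=\int_{R_j(\theta)}p$.

**Prop. 2.1** The map $\Phi$ is a $C^1$ diffeomorphism from $\Theta$ onto the open probability simplex. For almost every $\theta$, the absolute Jacobian of $(\Phi_2,\dots,\Phi_\ell)$ is

$$J(\theta)=\int 1\{\text{the points } z_W\text{ link all the blocks}\}\prod_W p(z_W)\,dz_W, \tag{2.1}$$

where $z_W$ runs along the wall $W$ of the drawing.

**Proof** The derivative $\partial\Phi_j/\partial\theta_W$ is plus or minus the integral of $p$ along the side of $R_j$ assigned to $W$. By Lemma 2.2 the Jacobian never vanishes. As $\theta$ approaches the boundary of the bounded set $\Theta$, some block collapses, so $\Phi$ is proper. It is therefore a covering map. Since $\Theta$ is connected and the simplex is simply connected, it is a diffeomorphism.

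When the $\theta_W$ are distinct, column $W$ of the derivative is $\int_W p(z)(e_{i(z)}-e_{j(z)})\,dz$. Here $i(z)$ and $j(z)$ are the blocks on the lower and upper sides of $W$ at $z$. Expand the determinant linearly in its columns. For fixed points $z_W$ we obtain the incidence matrix of a graph with one row deleted. Its determinant is $\pm1$ for a spanning tree and zero otherwise. The matrix is admissible, so the sign is always the same. QED

We also need the classical completeness of the unordered sample [19].

**Lemma 2.3** Let $g$ be a bounded measurable symmetric function of $n$ points of $I$. If $Eg=c$ for samples from every positive continuous density, then $g=c$ almost everywhere.

**Proof** Take $p=\sum t_ip_i$ and extract the coefficient of $t_1\cdots t_n$. It shows that $g-c$ is orthogonal to all products $\prod p_i(z_i)$ of positive continuous functions. QED

We return to general $d$.

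**Theorem 2.1** For every layout, every $k$ and every sample in general position, exactly one drawing fits the sample with counts $k$.

**Proof** First let $d=2$, and let $N$ be the number of fitting drawings. Such a drawing is determined by assigning distinct observations to the walls. Whether an assignment works depends only on the orderings of the coordinates of the observations.

Draw the sample from $p$. Sum over the assignments, and integrate each knot first along its wall and then across it. By Prop. 2.1,

$$EN=\frac{n!}{\prod_j(k_j-1)!}\int_\Theta\prod_j\Phi_j(\theta)^{k_j-1}J(\theta)\,d\theta=1,$$

since the change of variables gives the integral of a Dirichlet density. By Lemma 2.3, $N=1$ almost everywhere. The samples with given orderings form an open set on which $N$ is constant. Hence $N=1$ for every sample in general position.

For $d\ge3$ use induction on $\ell$. The first step in Theorem 1.1 groups the blocks into boxes, with index sets $G_1,G_2,\dots$. A drawing consists of a drawing of this plane layout together with a drawing inside each box. We claim that it fits if and only if the plane drawing fits with counts $\sum_{j\in G_i}k_j$, and each inner drawing fits the observations interior to its box.

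Sufficiency is clear. Conversely, the $|G_i|-1$ knots inside box $i$ form no cycle, so they link its $|G_i|$ blocks. That box has $\sum_{j\in G_i}k_j-1$ interior observations, and the remaining knots link the boxes. This proves the claim. The plane case and the induction hypothesis finish the proof. QED

**Theorem 2.2** Fix a layout and $k$. Let $R_1,\dots,R_\ell$ be fitted to $n$ independent observations from a distribution $P$ on $I$ with continuous marginals. Then the *contents* $D_j=P(R_j)$ satisfy

$$(D_1,\dots,D_\ell)\sim\mathrm{Dirichlet}(k_1,\dots,k_\ell).$$

**Proof** Let $\mu_1,\dots,\mu_\ell$ be nonnegative integers with sum $r$, and let $T$ be a sample of size $n+r$. Let $N_\mu(T)$ count the $n$ point subsets $B$ whose $j$th block contains $\mu_j$ points of $T\setminus B$ for every $j$. By exchangeability,

$$EN_\mu(T)=\binom{n+r}{r}\frac{r!}{\prod_j\mu_j!}\,E\prod_jD_j^{\mu_j}. \tag{2.2}$$

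If $B$ is counted, its drawing fits $T$ with counts $k+\mu$. Exactly one drawing does so. Conversely, delete any $\mu_j$ interior points from each block $j$ of that drawing. It then fits the remaining set $B$ with counts $k$, so it is the drawing of $B$. Therefore

$$N_\mu(T)=\prod_j\binom{k_j-1+\mu_j}{\mu_j}. \tag{2.3}$$

Together these give

$$E\prod_jD_j^{\mu_j}=\frac{n!}{(n+r)!}\prod_j\frac{(k_j-1+\mu_j)!}{(k_j-1)!}.$$

These are the Dirichlet moments, and they determine the law. QED

**Remark** The rule is *rank invariant*, meaning that it commutes with increasing homeomorphisms of each coordinate. It therefore applies equally in $\mathbb R^d$.

**Remark** Up to renumbering, plane layouts are counted by the Baxter numbers, with exponential growth rate 8. Those made by successive cuts have growth rate $3+2\sqrt2$ (see [12], [20]). The classical method thus reaches an exponentially small fraction of the layouts in Theorem 2.2.

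## The Converse

A *rule* is a Borel map from samples of size $n$ to partitions of $I$ into $\ell\ge2$ numbered boxes, which does not depend on the order of the observations. It is *distribution-free* if the law of the contents $D$ is the same for all $P$ with bounded density. In this section we fix such a rule. We assume neither rank invariance nor any restriction on how the boxes are arranged.

The first lemma uses Ramsey's theorem to reduce the rule to comparisons, a device familiar from [21].

**Lemma 3.1** The law of $D$ is Dirichlet$(k)$ for some positive integers $k_j$ with sum $n+1$.

**Proof** Define $N_\mu$ as above. By (2.2) and Lemma 2.3, each $N_\mu$ is almost everywhere constant. Choose an infinite sequence of points on whose finite subsets all these constants are attained, and in which no point lies on a wall produced by $n$ others. Almost every sequence will do.

List each $n+1$ point subset in the order of the sequence. For each member, record the number of the block which contains it in the partition produced by the other $n$. By Ramsey's theorem, this record is a constant $(\lambda_1,\dots,\lambda_{n+1})$ on some infinite subsequence. Let $k_j$ be the number of times $j$ occurs in it.

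On this subsequence, a point in the $i$th gap of an $n$ point set $B$ lies in block $\lambda_i$. Taking $r=1$ in (2.2) gives $ED_j=k_j/(n+1)$. Boxes have positive volume, so $k_j\ge1$. For general $r$, choosing $B\subset T$ amounts to distributing $r$ points among $n+1$ gaps. This gives (2.3), and hence the Dirichlet moments. QED

Put $\mathbf 1=(1,\dots,1)$. For a sample $z_1,\dots,z_n$ in general position, let $j^-(i)$ and $j^+(i)$ be the blocks of its partition which contain $z_i-t\mathbf 1$ and $z_i+t\mathbf 1$ for small $t>0$.

**Lemma 3.2** Almost every sample has the following property. Let $w_1,\dots,w_n$ be positive with sum one, let $T_1,\dots,T_n$ be independent and uniform on $(0,1)$, and put

$$Y=\sum_iw_i\big(T_ie_{j^-(i)}+(1-T_i)e_{j^+(i)}\big).$$

Then for every Borel set $S$,

$$\Pr(D\in S)\ge w_1\cdots w_n\Pr(Y\in S). \tag{3.1}$$

**Proof** The *type* of a sample is the ordering on each axis, ties included, of the coordinates of the observations and the endpoints of the blocks. There are finitely many types. Almost every sample $z$ is in general position and is a point of approximate continuity of both the type and the endpoints. Fix such a $z$.

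Near $z_i$, block $j$ coincides with $z_i+K_{ij}$, where $K_{ij}$ is empty or a product of lines and half lines. Let $Q_i$ be the cube of side $\delta$ centered at $z_i$. Suppose that $z'\in\prod Q_i$ has the type of $z$, and that its endpoints are close enough to those of $z$. An endpoint equal to a coordinate of $z_i$ then becomes that coordinate of $z_i'$. For small $\delta$, the other endpoints stay outside the sides of $Q_i$. Thus

$$R_j(z')\cap Q_i=(z_i'+K_{ij})\cap Q_i\quad\text{for all }i,j. \tag{3.2}$$

By the choice of $z$, the fraction of $\prod Q_i$ on which (3.2) fails tends to zero with $\delta$.

Let $\nu$ have a bounded density on $I$. Let $P$ put mass $w_i$ on $Q_i$, distributed as a scaled copy of $\nu$. With probability $w_1\cdots w_n$, observation $i$ falls in $Q_i$ for every $i$. Given this, the rescaled positions $U_i$ are independent with law $\nu$. When (3.2) holds, $D_j=\sum_iw_i\,\nu(U_i+K_{ij})$. The law of $D$ does not depend on $\delta$. Letting $\delta\to0$, we find for continuous $\varphi\ge0$ that

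$$E\varphi(D)\ge w_1\cdots w_n\,E\varphi\Big(\Big(\sum_iw_i\,\nu(U_i+K_{ij})\Big)_{j}\Big).$$

Finally take $U_i=(1-\varepsilon)T_i\mathbf 1+\varepsilon V_i$, with independent $V_i$ uniform on $I$. As $\varepsilon\to0$, the values $\nu(u+K_{ij})$ converge, uniformly in $u$, to those of the uniform distribution on the diagonal. The limit is continuous in $u$. Hence

$$\nu(U_i+K_{ij})\to T_i\,1\{j=j^-(i)\}+(1-T_i)\,1\{j=j^+(i)\}.$$

So $E\varphi(D)\ge w_1\cdots w_nE\varphi(Y)$, which implies (3.1). QED

**Theorem 3.1** For every distribution-free rule there are positive integers $k_j$ with sum $n+1$ such that, at almost every sample, the partition fits the sample with counts $k$. It is therefore of the form in Theorem 1.1, and it is the unique drawing of its layout given by Theorem 2.1.

In particular, the distribution-free rules with a fixed layout are exactly those of Theorem 2.2, up to null sets.

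**Proof** Take $k$ from Lemma 3.1 and a sample as in Lemma 3.2. By (3.1), $Y$ has a density on the simplex. So the vectors $e_{j^-(i)}-e_{j^+(i)}$ span a space of dimension $\ell-1$. Equivalently, the edges $\{j^-(i),j^+(i)\}$ connect all the blocks.

An observation with $j^-(i)\ne j^+(i)$ lies on a wall. By Lemma 1.1, at most $\ell-1$ observations lie on walls. Hence exactly $\ell-1$ do, and they form a spanning tree. This is (ii).

Let $n_j$ observations be interior to $R_j$. Remove one knot from the tree, and let $A$ be one of the two resulting sets of blocks. Apart from that knot, the blocks of $A$ contain

$$q=\sum_{j\in A}(n_j+1)-1$$

observations. Give each of these the weight $\varepsilon$, and divide the remaining weight equally among the others. With probability at least $\varepsilon$, the removed knot contributes at most $\varepsilon$ to $\sum_AY_j$. So (3.1) gives

$$\Pr\Big(\sum_{j\in A}D_j\le(q+1)\varepsilon\Big)\ge c\,\varepsilon^{q+1}$$

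for small $\varepsilon$, with $c>0$. The sum has a beta distribution with first parameter $\sum_Ak_j$. It follows that $\sum_A(n_j+1)\ge\sum_Ak_j$.

The same holds for the complement of $A$. Both totals are $n+1$, so both inequalities are equalities. Thus $n_j+1-k_j$ sums to zero over each side of each edge of the tree. Summing over the branches at a vertex shows that it vanishes at that vertex. This is (i). QED

**Remark** The layout can vary with the sample, as it does in [6]. We do not determine which ways of varying it preserve the law.

**Remark** A product grid with $\ell_1,\ell_2\ge2$ has $\ell_1+\ell_2-2<\ell_1\ell_2-1$ walls. So no rule for placing the grid lines of a bicubic spline gives distribution-free cells.

## Symmetry in the Coordinates

The smallest layout with no wall across the square is the *pinwheel*. For $0<x_1<x_2<1$ and $0<y_1<y_2<1$, it has the center $[x_1,x_2]\times[y_1,y_2]$ and the four arms

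$$[0,x_2]\times[0,y_1],\quad[x_2,1]\times[0,y_2],\quad[x_1,1]\times[y_2,1],\quad[0,x_1]\times[y_1,1].$$

A rule *commutes* with a symmetry of $I$ if transforming the sample transforms the partition, apart from the numbering of its blocks.

**Prop. 4.1** Give each arm the count $k$, where $4k\le n$. The fitted pinwheel commutes with the quarter turn $(x,y)\mapsto(1-y,x)$. For continuous marginals, the content of its center is Beta$(n+1-4k,\,4k)$.

**Proof** A quarter turn takes a fitting pinwheel to a pinwheel which fits the turned sample. Apply Theorems 2.1 and 2.2. QED

This is an exact tolerance rectangle in which, unlike Wald's, neither coordinate has priority.

**Remark** Condition (ii) is needed for uniqueness. Four points whose vertical ranks from left to right are $2,4,1,3$ can be placed one on each wall of a pinwheel with none touching the center. That drawing satisfies (i) but not (ii).

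The pinwheel still has a handedness. The next theorem gives two limits on further symmetry.

**Theorem 4.1**

(a) No rank invariant distribution-free rule commutes with a transitive group of permutations of the coordinates. In particular, in the plane none commutes with interchange of $x$ and $y$.

(b) If $d\ge3$, no rule of Theorem 2.2 with $\ell\ge2$ commutes with a group of symmetries of the cube which is transitive on the axes.

**Proof** (a) By Theorem 3.1 and rank invariance, the partition fits every sample in general position. Take a sample on the main diagonal. The group fixes each observation, so it preserves the partition. A knot then lies on walls with two different axes, which is impossible.

(b) Let $\mathcal A$ be the set of axes spanned by some wall. By Lemma 1.4, a wall spans $b$ exactly when the blocks with a face in it reach both $x_b=0$ and $x_b=1$. So $\mathcal A$ depends only on the layout, and the group preserves it. By Lemma 1.6 it is not empty, so it contains every axis.

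Consider the plane partition used in the first step. Every wall comes from this partition or lies in one of its boxes. Hence each of its two axes is spanned by one of its walls or rectangles, and so by one of its walls. These two walls cross, which is impossible. QED

## Error Bounds for a Spline Density Estimate

Let $d=2$. Cut the first arm of the pinwheel into $m$ vertical strips, and each strip into $m$ rectangles. Give the other arms the turned copies of this arrangement. The result is a layout with $\ell=4m^2+1$ blocks.

Put $k=\lfloor(n+1)/\ell\rfloor$. Choose counts $k_j$ between $k$ and $k+3$, with sum $n+1$, which agree on blocks related by a quarter turn. Fit the layout to the sample, and put $p_j=k_j/(n+1)$.

For an integer $s\ge2$, give $H^s(I)$ the norm $\|g\|^2=\sum_{|\alpha|\le s}\int(\partial^\alpha g)^2$. Define the estimate $\hat f$ by

$$\text{minimize }\|\hat f\|\quad\text{subject to}\quad\int_{R_j}\hat f=p_j\ \text{ for the }4m^2\text{ outer blocks.} \tag{5.1}$$

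This is a spline for aggregated data of the kind studied in [22], and it commutes with the quarter turn. No constraint is placed on the central block, which may be long and thin.

Assume that the true density satisfies $f\ge\lambda>0$ and $\|f\|\le M$. Then $f$ is also bounded above. All constants below depend only on $s$, $\lambda$ and $M$. Put $h=1/m$ and $\eta_j=1-D_j/p_j$, and let $G$ be the event that all $|\eta_j|\le1/2$.

**Lemma 5.1** On $G$, the sides of the outer blocks lie between $h/C$ and $Ch$, and every point of $I$ is within $Ch$ of an outer block.

**Proof** On $G$ every block has area of order $h^2$. So each arm has area, and hence both sides, of order one. Each strip then has width of order $h$, and so does the other side of each of its blocks. The central block has area at most $Ch^2$, so one of its sides is at most $Ch$. QED

**Theorem 5.1** There are constants $C$ and $m_0$ such that, if $m\ge m_0$ and $k\ge(\log n)^2$, then

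$$E\int_I(\hat f-f)^2\le C\Big(h^{2s}+\frac1k\Big),\qquad E\sup_I|\hat f-f|^2\le C\Big(h^{2s-2}+\frac{\log n}{k}\Big).$$

For $m\asymp n^{1/(2s+2)}$ the first bound is $O(n^{-s/(s+1)})$. For $m\asymp(n/\log n)^{1/(2s)}$ the second is $O((\log n/n)^{(s-1)/s})$.

**Proof** By Theorem 2.2, $D_j$ is distributed as the $k_j$th of $n$ uniform order statistics. The beta variance and the binomial Chernoff bound give

$$E\eta_j^2\le1/k,\qquad\Pr(|\eta_j|>t)\le Ce^{-ckt^2}\quad(0<t\le1/2). \tag{5.2}$$

Let $Sg$ be the function of least norm with the same integrals as $g$ over the outer blocks. Let $b_j$ be a rescaled copy of a fixed smooth function, supported inside $R_j$ and with average one there. Then

$$\hat f=Sf+Se,\qquad e=\sum_{j\text{ outer}}\frac{p_j-D_j}{|R_j|}\,b_j .$$

On $G$ we have $|\partial^\alpha e|\le C|\eta_j|h^{-|\alpha|}$ in $R_j$. Apply Lemma A.1 of the appendix to $f$ and to $e$. Integrating over $x_0$, and then maximizing over $x_0$ instead, gives on $G$

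$$\int(\hat f-f)^2\le C\Big(h^{2s}+h^2\sum_j\eta_j^2\Big),\qquad\sup|\hat f-f|^2\le C\big(h^{2s-2}+\max_j\eta_j^2\big).$$

By (5.2), the expectations over $G$ are bounded as claimed.

Outside $G$, each side of $R_j$ is still at least $|R_j|\ge D_j/C$. Comparing $\hat f$ with $\sum p_jb_j/|R_j|$ gives

$$\sup|\hat f|\le C\|\hat f\|\le C\sum_jD_j^{-s-1}.$$

For integers $0<q<k$ we have $ED_j^{-q}\le n^q$, while $\Pr(G^c)\le Cne^{-c(\log n)^2}$. By the Cauchy–Schwarz inequality, $G^c$ contributes $O(1/n)$. QED

**Remark** These are the usual minimax orders for $H^s$ in two dimensions. The second bound is a uniform bound of the kind sought in [1]. It concerns the isotropic norm in (5.1). We make no claim for the mixed derivative functional of [1], or for the product form conjectured there.

## Appendix

We prove the local estimate used in Theorem 5.1. The inequality for functions with many zeros goes back to Duchon [23], and exponential decay of this kind is familiar from [24].

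**Lemma A.1** Let rectangles $R_j$ in the unit square have disjoint interiors and sides between $h/c_0$ and $c_0h$. Let every point be within $c_0h$ of one of them. Let $Sg$ be the function of least $H^s$ norm with the same integrals as $g$ over the $R_j$. There are $C,\kappa,h_0>0$, depending only on $s$ and $c_0$, such that for $h\le h_0$, $g\in H^s$ and $x_0\in I$,

$$|g(x_0)-Sg(x_0)|^2\le Ch^{2s-2}\sum_{|\alpha|\le s}\int_I e^{-\kappa|x-x_0|/h}(\partial^\alpha g)^2\,dx.$$

**Proof** The function $z=g-Sg$ is the orthogonal projection of $g$ on the space $\mathcal N$ of functions with integral zero over every $R_j$. It is continuous, so it has a zero in every $R_j$.

Divide $I$ into equal squares $Q$ with side between $Lh$ and $2Lh$, where $L$ is a large constant. Then

$$h^2\sup_Qz^2+\sum_{|\alpha|\le s}h^{2|\alpha|}\int_Q(\partial^\alpha z)^2\le Ch^{2s}\sum_{|\alpha|=s}\int_Q(\partial^\alpha z)^2. \tag{A.1}$$

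To see this, rescale $Q$ to unit size. The derivatives of order $s$ control the $H^s$ distance, and so the uniform distance, from $z$ to some polynomial of degree less than $s$. They therefore control this polynomial at the zeros of $z$. For large $L$ the zeros are so dense that Markov's inequality controls it on all of $Q$.

For $0<\kappa\le1$ put

$$\omega(x)=\exp\big(-\kappa\sqrt{1+|x-x_0|^2/h^2}\,\big),\qquad |z|_\omega^2=\sum_{|\alpha|\le s}\int\omega\,(\partial^\alpha z)^2.$$

We have $|\partial^\alpha\omega|\le C\kappa h^{-|\alpha|}\omega$ for $1\le|\alpha|\le s$, and $\omega$ varies by a bounded factor on each $Q$. So (A.1) gives

$$\int\omega\,(\partial^\alpha z)^2\le Ch^{2s-2|\alpha|}|z|_\omega^2. \tag{A.2}$$

Let $c_j$ be the average of $\omega z$ over $R_j$. Since $z$ has average zero there, $|c_j|$ is at most $C\kappa$ times the average of $\omega|z|$. With $b_j$ as in Theorem 5.1, the function $v=\omega z-\sum c_jb_j$ lies in $\mathcal N$. By Leibniz's rule and (A.2),

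$$\partial^\alpha v=\omega\,\partial^\alpha z+r_\alpha,\qquad\int r_\alpha^2/\omega\le C\kappa^2|z|_\omega^2\quad(|\alpha|\le s).$$

Consequently

$$(1-C\kappa)|z|_\omega^2\le\langle z,v\rangle=\langle g,v\rangle\le(1+C\kappa)|g|_\omega|z|_\omega.$$

For small $\kappa$ this gives $|z|_\omega\le2|g|_\omega$. Now apply (A.1) to the square containing $x_0$. QED
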